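# A Degree Threshold for the Hardness of Optimal Causal Partitioning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Causal partitioning splits the variables of a causal graph into two overlapping subsets whose adjacencies can be learned separately. The method CPA measures a partitioning by its cut ratio and searches for a good one with an eigenvector of the adjoint graph. We ask how much of the loss in such a relaxation is unavoidable. For directed acyclic graphs (DAGs) of large maximum degree Δ, we locate a threshold at optimal ratio Θ(1/Δ). Below it, a spectral sweep on the exact skeleton finds a partitioning of small ratio. A constant factor above it, it is NP-hard to tell whether the DAG can be split into equal parts with small overlap or every partitioning is almost trivial, even when the DAG is given. Hence the factor √Δ in our Cheeger-type guarantee is optimal up to a constant unless P = NP. Without a degree bound, the optimal ratio on n variables is NP-hard to approximate within n^{1−ε}, and the size of the larger subset within 2−ε.

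**Index Terms.** Causal partitioning, d-separation, adjoint graph, Cheeger inequality, hardness of approximation.

## I. Introduction

Partitioning methods accelerate causal discovery by replacing the variable set V with two subsets V₁ and V₂. The work left for the discovery subroutine is governed by m = max(|V₁|, |V₂|), so the subsets should be balanced and overlap little. CPA [1] expresses this by the cut ratio

$$\phi=\frac{|V_1\cap V_2|}{\min(|V_1|,|V_2|)}.$$

CPA does not minimize φ directly. It passes to the adjoint (line) graph of a superstructure, cuts that graph with an eigenvector, and enlarges the resulting separator by its neighbors. The reference optimum in its experiments is also found heuristically [1, Appendix VII-I].

This suggests a question. *If a DAG has an excellent causal partitioning, can an efficient method find a useful one, and can it do better than an eigenvector?*

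One might expect the answer known for vertex separators, where semidefinite programming improves the spectral loss from √Δ to √(log Δ) [9], [10]. The answer here is different. Write φ* for the optimal ratio. Our contributions are as follows.

- **Hardness.** For each δ > 0 there is K such that, for every Δ ≥ K, distinguishing φ* ≤ K/Δ from φ* ≥ 1−δ is NP-hard on DAGs of maximum degree at most Δ (Theorem 1).
- **A matching algorithm.** Given the exact skeleton, one eigenvector yields a causal partitioning with ratio at most 10√(Δφ*). We also give bounds in terms of the in-degree, when the DAG or its moral graph is known (Theorem 2).
- **The adjoint eigenvalue.** On connected regular skeletons, the eigenvalue used by CPA bounds φ* from both sides with a loss of order √Δ. Unless P = NP, no efficiently computable quantity has a loss of smaller order on all DAGs of degree at most Δ (Corollary 2).

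## II. Preliminaries and Related Work

### A. Definitions

Let $G_{\mathcal T}$ be a DAG on V, with n = |V| ≥ 2, maximum degree Δ and maximum in-degree d. A *superstructure* is an undirected graph on V containing the skeleton. The *moral graph* is the skeleton with an edge added between any two parents of a common child. We write λ₂(G) for the second smallest Laplacian eigenvalue of G, and $G_{\mathcal A}$ for its adjoint graph.

**Definition 1 (causal partitioning [1], [3]).** Let V₁, V₂ be nonempty sets with union V. Put A = V₁∖V₂, B = V₂∖V₁ and C = V₁∩V₂. The pair is a *causal partitioning* if:

1) no edge joins A and B;
2) whenever two nonadjacent vertices lie in a common subset, some Vᵢ contains both of them and a set that d-separates them.

The minimum of φ over causal partitionings is φ*. The trivial pair (V, V) is allowed and has ratio 1. Note that

$$1-\phi=\min\{|A|/|V_1|,\ |B|/|V_2|\}.\tag{1}$$

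In particular, φ ≥ 1−δ implies m ≥ (1−δ)n.

We use two known facts.

**Fact 1 [7].** A set Z d-separates u and v if and only if it separates them in the moral graph of the DAG induced by {u,v}∪Z and their ancestors.

**Fact 2 [4].** If no edge of the moral graph joins A and B, then (V₁, V₂) is a causal partitioning.

### B. Related Work

SADA [2], CAPA [3] and CPA [1] search for partitionings heuristically. Xie and Geng [4] cut the moral graph. Shah et al. [5] enlarge each side of a disjoint partition by its boundary in a superstructure. DiCoLa [6] extends [4] to latent variables and selects cuts by the ratio φ. We know of no earlier approximation guarantee or hardness result for φ*.

For vertex expansion ψ, the eigenvector method finds a set of expansion O(√(Δψ)) [8]. Semidefinite programming gives O(√(ψ log Δ)) [9], [10], which is optimal under the small-set expansion hypothesis [9]. It also gives an O(√(log n))-approximation [11]. Recent preprints report NP-hardness of every constant factor for uniform sparsest cut and treewidth [12].

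These algorithms apply to separators of the skeleton and of the moral graph. The much larger gaps proved here come from condition 2) of Definition 1, which lets each pair be d-separated in *either* subset.

## III. Hardness of Optimal Causal Partitioning

### A. Main Result

**Theorem 1.** For every δ ∈ (0,1) there is K such that, for each fixed integer Δ ≥ K, it is NP-hard to distinguish the following cases for a given DAG of maximum degree at most Δ.

- YES: some causal partitioning has |V₁| = |V₂| and φ ≤ K/Δ.
- NO: every causal partitioning has φ ≥ 1−δ.

Without the degree bound, the same holds for every fixed ε > 0 with the YES case replaced by |V₁| = |V₂| and |C| ≤ n^ε.

Together with (1), this gives the following.

**Corollary 1.** There is an absolute constant c > 0 such that, for all large Δ, approximating φ* within cΔ is NP-hard on DAGs of degree at most Δ. On general DAGs, for every ε > 0, it is NP-hard to approximate φ* within n^{1−ε}, or the minimum of m within 2−ε.

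The last factor is optimal, since the trivial partitioning achieves 2.

### B. Switch Systems

A reduction has to overcome the fact that any inconvenient variable can be placed in the overlap. We therefore need constraints that cannot be met unless almost all variables are discarded.

**Definition 2.** A *switch system* of rank r is a finite set Y with a list of tuples t = (t₀; t₁,…,t_r) in Y^{r+1}. We call t₀ the *switch* and (t₁,…,t_r) the *body*. The *degree* is the largest number of occurrences of an element.

A pair (S,T) of subsets of Y, possibly overlapping, is *free* if no tuple has its switch in S and its whole body in T. The system is:

- *splittable* if Y has a 2-coloring with equal classes and no monochromatic body;
- *η-expanding* if every free pair satisfies |Y∖T| ≥ min{|S|/η, (1−η)|Y|};
- *linear* if each tuple has distinct entries and any two tuples share at most one entry.

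**Lemma 1.** For every η ∈ (0,1/2) there are r ≥ 3 and D such that it is NP-hard to distinguish splittable from η-expanding systems of rank r and degree at most D in which every element is a switch.

The first step of the proof is a bounded-degree, large-rank form of the known hardness of finding independent sets in 2-colorable hypergraphs [13].

**Lemma 2.** For fixed r, D and η < 1/8, a system as in Lemma 1 can be converted in polynomial time into a linear system of rank r and bounded degree. Splittable systems stay splittable, and η-expanding systems become 4η-expanding.

The conversion is a sparse lift in the spirit of [14]. The additional point is that it preserves the expansion of sets of every size.

### C. From Switch Systems to Causal Graphs

Given a linear system of rank r ≥ 3 and an integer b ≥ 1, we build a DAG. Each y ∈ Y becomes a *block* X_y of b source vertices. Each tuple t receives a *gadget* of new vertices c₀,…,c_r, with edges

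$$\begin{aligned}
&X_{t_0}\to c_0,\ c_r, && X_{t_i}\to c_{i-1},\ c_i\quad(1\le i\le r),\\
&c_1\to c_r, && c_i\to c_0\quad(2\le i\le r-1).
\end{aligned}\tag{2}$$

An arrow from a block stands for an arrow from each of its vertices. We call c₀ and c_r the *ends*, and the other gadget vertices *inner*. The order "blocks, inner vertices, ends" is topological.

The ends are connected through the switch block, and also through the chain of body blocks. To d-separate them, one must observe the whole switch block and one whole body block. The chain is an inducing path of the kind found in non-maximal ancestral graphs [15]. Its first and last inner vertices point to the far ends, which prevents shorter pieces of the chain from imposing constraints of their own.

**Lemma 3.** Let the linear system have N elements and degree at most D. The DAG (2) has maximum degree at most max{2b+r, 2D}. Moreover:

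1) if the system is splittable, some causal partitioning has |V₁| = |V₂|, |C| ≤ DN and φ ≤ 2D/b;
2) if it is η-expanding with η ≤ 1/2, every causal partitioning has φ ≥ 1 − 2η − 2D/b.

*Proof of Theorem 1.* Apply Lemmas 1 and 2 with η = δ/16. We obtain a linear system of constant rank r and degree at most a constant D, which is either splittable or (δ/4)-expanding.

Put K = max{2r+2, 16D/δ} and b = ⌊(Δ−r)/2⌋, so that b ≥ Δ/4. The DAG has degree at most Δ, and

$$2D/b\le 8D/\Delta\le\min\{K/\Delta,\ \delta/2\}.$$

Lemma 3 gives both cases.

For the second statement take b = ⌈4D/δ⌉(DN)^{⌈1/ε⌉}. The DAG has polynomial size, 2D/b ≤ δ/2, and DN ≤ b^ε ≤ n^ε. □

## IV. Algorithms That Meet the Threshold

For each vertex v, choose a set F(v) containing v and its children. For a nonzero vector f ∈ ℝ^V define

$$\rho_v(f)=\max_{u\in F(v)}|f_u-f_v|,\qquad \mathcal E(f)=\frac{\sum_v\rho_v(f)^2}{\|f\|^2}.$$

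**Alg. 1 (sweep).** The input is F and a nonzero vector f ⊥ **1**.

1) List the nonempty proper subsets S of the form {v : f_v > θ} or {v : f_v < θ}.
2) For each S, set V₁ = {v : F(v)∩S ≠ ∅} and V₂ = {v : F(v) ⊄ S}.
3) Return the pair with the smallest ratio.

When F(v) is the closed neighborhood in a superstructure, step 2) is the causal expansion of [5]. This rounding differs from that of CPA. Its analysis follows [8], [16].

**Lemma 4.** Alg. 1 returns a causal partitioning with $\phi\le5\sqrt{2\mathcal E(f)}$.

We also use the semidefinite program studied in [10]. Its variables are vectors x_v and numbers w_v ≥ 0:

$$\sigma=\min\sum_v w_v\quad\text{subject to}\quad \sum_v x_v=0,\quad \sum_v\|x_v\|^2=1,\quad \|x_u-x_v\|^2\le w_u+w_v\ \text{ for adjacent }u,v.\tag{3}$$

**Lemma 5.** If G is the skeleton and φ* ≤ 1/2, then λ₂(G) ≤ Δφ* and σ ≤ φ*.

**Lemma 6.** Let d ≥ 1, and let F(v) consist of v and its children. With probability at least 1/24, a Gaussian projection of an optimal solution of (3) is a nonzero f ⊥ **1** with $\mathcal E(f)=O((d+\log\Delta)\sigma)$.

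A disconnected skeleton gives ratio 0 at once. We therefore assume that it is connected. Then φ* ≥ 1/n, so the exponentially small numerical errors of the solvers can be ignored.

**Theorem 2.** A causal partitioning with each of the following guarantees can be found in polynomial time.

1) Given a superstructure G: φ ≤ 10√(λ₂(G)). If G is the skeleton, then φ ≤ 10√(Δφ*).
2) Given the DAG, using randomization: φ = O(√((d + log Δ)φ*)).
3) Given the moral graph, using randomization: φ = O(d√(log n))·φ*.

*Proof.* The bounds in terms of φ* are trivial if φ* > 1/2, so we may use Lemma 5.

1) Let F(v) be the closed neighborhood of v in G, and let f ⊥ **1** be an eigenvector for λ₂(G). Each edge is used by at most two of the maxima ρ_v, so $\mathcal E(f)\le2\lambda_2(G)$. Apply Lemmas 4 and 5.

2) Combine Lemmas 4–6, and repeat the projection to raise the success probability.

3) Take an optimal partitioning and add all parents of vertices of C to both subsets. No moral edge now joins the two sides, because a common child of a vertex of A and a vertex of B must lie in C. The new ratio is at most (d+1)φ*.

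The algorithm of [11] approximates the minimum of |C|/(|V₁||V₂|) over vertex cuts of a graph within O(√(log n)). This objective lies between φ/n and 2φ/n. Run the algorithm on the moral graph, allowing the trivial cut, and apply Fact 2. □

Theorems 1 and 2 locate the threshold. Fix δ ∈ (0,1/2) and Δ ≥ K. If φ* ≤ δ²/(100Δ), the sweep on the skeleton reaches ratio at most δ. If we know only that φ* ≤ K/Δ, then no polynomial-time method that always returns a causal partitioning can guarantee a ratio below 1−δ, unless P = NP.

**Corollary 2.**

1) If the skeleton G is connected and Δ-regular with Δ ≥ 2, then

$$\frac{\lambda_2(G_{\mathcal A})}{4\Delta}\le\phi^*\le10\sqrt{\lambda_2(G_{\mathcal A})}.$$

2) Suppose a polynomial-time computable quantity λ satisfies λ ≤ φ* ≤ κ(Δ)√λ on all DAGs of degree at most Δ. Then κ(Δ) = Ω(√Δ) unless P = NP. The quantity λ₂(G)/(4Δ) of the skeleton G attains κ(Δ) = 20√Δ.

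*Proof.* For every skeleton, Lemma 5 and the bound λ₂(G) ≤ 2Δ give λ₂(G) ≤ 4Δφ*. Theorem 2 gives φ* ≤ 10√(λ₂(G)). This proves the last sentence of 2).

If G is regular with vertex–edge incidence matrix M, then the Laplacians of G and $G_{\mathcal A}$ are 2ΔI − MMᵀ and 2ΔI − MᵀM. Their spectra differ only by copies of 2Δ, which proves 1).

Finally, take δ = 1/2 in Theorem 1. YES instances have λ ≤ K/Δ, and NO instances have λ ≥ 1/(4κ²). Unless P = NP these ranges must meet, so κ² ≥ Δ/(4K). □

## V. Conclusion

Assuming P ≠ NP, a useful two-part causal partitioning can be guaranteed in polynomial time when the optimal ratio is below order 1/Δ, and not above that order. Given the skeleton, a single eigenvector reaches this threshold.

These are worst-case statements about graphs, and they do not address errors in independence tests. Two gaps remain: the constants at the threshold, and the factor √(log n) between the lower bound Ω(d) and the upper bound O(d√(log n)) on the approximation ratio.

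## VI. Appendices

The appendices are arranged as follows.

- Appendix VI-A: Proof of Lemma 1
- Appendix VI-B: Proof of Lemma 2
- Appendix VI-C: Proof of Lemma 3
- Appendix VI-D: Proof of Lemma 4
- Appendix VI-E: Proof of Lemma 5
- Appendix VI-F: Proof of Lemma 6

### A. Proof of Lemma 1

**Lemma 1.** For every η ∈ (0,1/2) there are r ≥ 3 and D such that it is NP-hard to distinguish splittable from η-expanding systems of rank r and degree at most D in which every element is a switch.

*Proof.* We reduce from Label Cover. An instance is a bipartite graph with sides U and W, together with maps π_{uw}: Σ → Σ′ on its edges. A labeling ℓ satisfies uw if π_{uw}(ℓ(u)) = ℓ(w).

For every ζ > 0, it is NP-hard to distinguish fully satisfiable instances from those in which no labeling satisfies more than a ζ fraction of the edges. The alphabet sizes and degrees can be taken to be constants depending on ζ, with all vertices of U having the same positive degree [17].

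Put α = η/2 and h = log₂(2/α), and choose ζ < α/(2h²).

1) *A hypergraph.* Let Y = U × {0,1}^Σ. For nonempty I ⊆ {0,1}^Σ, let Λ(I) be the set of coordinates that are constant on I. For each w ∈ W, each two neighbors u, u′ of w (possibly equal), and each two nonempty sets I, I′, make ({u}×I) ∪ ({u′}×I′) a hyperedge if

$$\pi_{uw}(\Lambda(I))\cap\pi_{u'w}(\Lambda(I'))=\emptyset.\tag{4}$$

Hyperedges have size at most r = 2^{|Σ|+1}. Each element lies in at most a constant number D₀ of them. Each element (u,x) lies in at least one: take u′ = u, and let I = I′ consist of x and its complement.

2) *Satisfiable instances.* Let ℓ satisfy all edges, and color (u,x) by x_{ℓ(u)}. The two classes have equal size. If a hyperedge were monochromatic, then ℓ(w) would belong to both sets in (4), which is impossible.

3) *Unsatisfiable instances.* We claim that every J ⊆ Y with |J| > α|Y| contains a hyperedge. Suppose J does not. Call u *good* if its fiber J_u has density at least α/2 in {0,1}^Σ. At least an α/2 fraction of U is good. For good u we have |Λ(J_u)| ≤ h, since |J_u| ≤ 2^{|Σ|−|Λ(J_u)|}.

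For any two good neighbors of a vertex w, condition (4) fails for their fibers. In particular, Λ(J_u) is nonempty for good u. Label each good u by a uniform element of Λ(J_u). For each w with a good neighbor, fix one such neighbor u′, and label w by the projection of an independent uniform element of Λ(J_{u′}).

Every edge at a good vertex is satisfied with probability at least 1/h². Some labeling therefore satisfies a fraction at least α/(2h²) > ζ, a contradiction.

4) *Adding switches.* Put L = rD₀/η. Take a bounded-degree graph on Y whose closed neighborhoods Γ satisfy

$$|\Gamma(S)|\ge\min\{L|S|,\ (1-\alpha)|Y|\}\quad\text{for all }S\subseteq Y.$$

A constant power of a bounded-degree expander has this property. Indeed, one expander step multiplies the size of a set of at most |Y|/2 elements by at least a constant 1+c, and divides the size of the complement of a larger set by at least 1+c. Expanders of every size can be constructed in polynomial time [18, Lemma 2.1].

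For each hyperedge e and each z ∈ Γ(e), form a tuple with switch z and body e, repeating entries to reach length r. The degree is bounded, and every element is a switch. By 2), satisfiable instances give splittable systems.

5) *Expansion.* In the unsatisfiable case, let (S,T) be free. Then every hyperedge that meets Γ(S) has an element outside T.

If |Γ(S)| ≥ (1−α)|Y|, we use that T∩Γ(S) contains no hyperedge. By 3), |T| ≤ 2α|Y| = η|Y|.

Otherwise |Γ(S)| ≥ L|S|. Each element of Γ(S) lies in a hyperedge containing an element of Y∖T, and each element of Y∖T serves at most rD₀ elements in this way. Hence |Y∖T| ≥ L|S|/(rD₀) = |S|/η. □

### B. Proof of Lemma 2

**Lemma 2.** For fixed r, D and η < 1/8, a system as in Lemma 1 can be converted in polynomial time into a linear system of rank r and bounded degree. Splittable systems stay splittable, and η-expanding systems become 4η-expanding.

*Proof.* Put χ = (r+1)D and L = ⌈D/η⌉.

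1) *A template of constant size.* We first find an integer Q and lists 𝓕₁,…,𝓕_χ of tuples in [Q]^{r+1} with two properties. Their concatenation is linear. Also, whenever some 𝓕_j has no tuple in a product S₀×T₁×⋯×T_r, we have

$$\max_i\,(Q-|T_i|)\ \ge\ \min\{L|S_0|,\ (1-\eta)Q\}.\tag{5}$$

Choose γ ∈ (0, 1/e] such that Lx ≤ 1/2 and rLx + x^{1/3} ≤ x^{1/4} for all x ∈ (0,γ]. Choose an integer R with

$$R\ge 8(1+rL)+4,\qquad (1-\eta^r/2)^{R\gamma}\le2^{-(r+2)}.$$

Let Q be large. For each j and each a ∈ [Q], make R attempts, one at a time. An attempt draws f₁,…,f_r independently and uniformly from [Q], and adds (a; f₁,…,f_r) to 𝓕_j. It is discarded if it would violate linearity, or if one of f₁,…,f_r already occurs in at least √Q kept tuples.

At any time there are O(Q) kept tuples. So O(Q) pairs of points have been used, and O(√Q) points have reached the limit. Each point lies in at most √Q + 1 + χR kept tuples, and so shares a tuple with O(√Q) points. Given any history, an attempt is therefore discarded with probability O(Q^{−1/2}), which is at most Q^{−1/3} for large Q.

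Fix j and sets violating (5), and put s = |S₀| ≥ 1. Say that an attempt for 𝓕_j with a ∈ S₀ *misses* if it is discarded or its body falls outside T₁×⋯×T_r. We bound the probability that all Rs such attempts miss.

- Suppose s > γQ. Each |Tᵢ| exceeds ηQ, so an attempt misses with conditional probability at most 1 − η^r/2 for large Q. All attempts miss with probability at most 2^{−(r+2)Q}. There are at most 2^{(r+1)Q} choices of the sets.
- Suppose x = s/Q ≤ γ. Each Tᵢ omits fewer than Ls points, so an attempt misses with conditional probability at most rLx + Q^{−1/3} ≤ x^{1/4}. For this s there are at most (e/x)^{(1+rL)s} ≤ x^{−2(1+rL)s} choices of the sets. Their total contribution is at most x^s.

The failure probability is thus at most

$$\chi\Big(2^{-Q}+\sum_{1\le s\le\gamma Q}(s/Q)^s\Big).$$

This tends to 0, because each summand tends to 0 and is at most γ^s. So a template exists. It depends only on r, D and η, and the reduction can use a fixed copy of it.

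2) *The lift.* Color the input tuples greedily with χ colors, so that tuples with a common entry get different colors. Let Y′ = Y×[Q]. For each tuple t of color j and each f ∈ 𝓕_j, form the tuple ((t₀,f₀); (t₁,f₁),…,(t_r,f_r)).

Its entries are distinct because those of f are. Suppose the lifts of (t,f) and (t′,f′) share two entries. Then f and f′ share two points, so they are the same member of the same list. Now t and t′ have the same color and a common entry, so t = t′.

The lift is therefore linear. Its degree is bounded, and a splitting of Y pulls back to a splitting of Y′.

3) *Expansion.* Suppose the input is η-expanding. Let (S,T) be free in the lift, with fibers S_y and T_y. Put

$$S^+=\{y:|S_y|\ge Q/L\},\qquad T^+=\{y:|T_y|>\eta Q\}.$$

Let s₁ count the elements of S lying over S⁺, and let s₂ = |S| − s₁. By (5), the pair (S⁺,T⁺) is free in the input. Hence

$$|Y'\setminus T|\ge(1-\eta)Q\,|Y\setminus T^+|\ge\min\{(1-\eta)s_1/\eta,\ (1-\eta)^2|Y'|\}.$$

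For each y ∉ S⁺, choose a tuple with switch y. By (5), the fiber over one of its body entries has at least (1−η)L|S_y| points outside T. Each fiber is selected at most D times, so

$$|Y'\setminus T|\ge(1-\eta)Ls_2/D\ge(1-\eta)s_2/\eta.$$

One of s₁ and s₂ is at least |S|/2. In either case |Y′∖T| ≥ min{|S|/(4η), (1−4η)|Y′|}. □

### C. Proof of Lemma 3

**Lemma 3.** For a linear system with N elements and degree at most D, the DAG (2) has maximum degree at most max{2b+r, 2D}. If the system is splittable, some causal partitioning has |V₁| = |V₂|, |C| ≤ DN and φ ≤ 2D/b. If it is η-expanding with η ≤ 1/2, every causal partitioning has φ ≥ 1 − 2η − 2D/b.

*Proof.* A block has two children for each tuple in which it occurs. A gadget vertex has two parent blocks and at most r other neighbors. This gives the degree bound. The number of gadget vertices equals the total number of tuple entries, which is at most DN.

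*Splittable systems.* Let A and B be the unions of the blocks of the two colors, and let C consist of all gadget vertices. Then |A| = |B| = bN/2, so the size bounds hold. No edge joins A and B.

We give a d-separator Z for every nonadjacent pair, checking it by Fact 1. If the pair contains a source, Z will lie in C. Otherwise Z will lie in the union of C with blocks of one color. This suffices for Definition 1.

1) *Two sources, or a source and an inner vertex.* They have no common ancestor. Take Z = ∅.

2) *Vertices of different gadgets.* By linearity, the two gadgets share at most one block. Let Z be that block, or ∅ if there is none. The ancestral set lies in these two gadgets and their blocks, and each moral edge lies within one gadget and its blocks. So Z separates the pair.

3) *Two inner vertices of one gadget.* They have at most one common parent block, and all their parents are sources. Let Z be that block, or ∅ if there is none.

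4) *An end g and a source.* Let Z be the set of inner parents of g. The two parent blocks of g have no child other than g in the ancestral set. Indeed, for g = c₀ their other children in the gadget are c₁ and c_r. For g = c_r they are c₀ and c_{r−1}, and c_{r−1} ≠ c₁ since r ≥ 3. None of these is an ancestor of the respective g. After deleting Z, the component of g consists of g and its two parent blocks, and so it excludes the nonadjacent source.

5) *An end g and an inner vertex of the same gadget.* Let Z consist of all parents of g outside the switch block. The other end is not in the ancestral set. After deleting Z, the component of g is {g} ∪ X_{t₀}.

6) *The two ends of one gadget.* The body is not monochromatic, so some tᵢ with i ≥ 1 has the color of t₀. Take

$$Z=X_{t_0}\cup X_{t_i}\cup\{c_1,\dots,c_{r-1}\}.$$

After deleting X_{t₀} and the inner vertices, moral edges run only within a term, or between consecutive terms, of the sequence c₀, X_{t₁},…,X_{t_r}, c_r. Deleting X_{tᵢ} separates the ends.

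*Expanding systems.* Take any causal partitioning, and put

$$S=\{y:X_y\cap A\ne\emptyset\},\qquad T=\{y:X_y\cap B\ne\emptyset\}.$$

We claim that (S,T) is free. Otherwise some tuple has vertices a ∈ X_{t₀}∩A and xᵢ ∈ X_{tᵢ}∩B for 1 ≤ i ≤ r. Both ends of its gadget have neighbors in A and in B, so both lie in C. They are nonadjacent.

No subset of V₂ blocks the path c₀ ← a → c_r. No subset of V₁ d-separates the ends either. All inner vertices are ancestors of an end, so the moral graph of Fact 1 contains the path c₀, x₁,…,x_r, c_r, whose interior avoids V₁. This contradicts Definition 1. By symmetry, (T,S) is also free.

Next we show that, after possibly exchanging the two sides,

$$|S|\le2\eta\,(N-|T|).\tag{6}$$

This is clear if |S| ≤ η(N−|T|) or |T| ≤ η(N−|S|). If both inequalities fail, expansion gives |T| ≤ ηN and |S| ≤ ηN. Then (6) follows from η ≤ 1/2.

Put k = N − |T|. The k blocks that miss B lie in V₁, so |V₁| ≥ bk. By (6), A contains at most 2ηbk sources. A gadget vertex in A has no parent in B, so it is a child of one of these k blocks. There are at most 2Dk such children. Thus |A| ≤ (2η + 2D/b)|V₁|, and (1) gives the bound. □

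### D. Proof of Lemma 4

**Lemma 4.** Alg. 1 returns a causal partitioning with $\phi\le5\sqrt{2\mathcal E(f)}$.

*Proof.* A vertex of S lies in V₁ together with all its parents. A vertex outside S lies in V₂ together with all its parents. So no moral edge joins A and B, and Fact 2 applies.

Let μ be a median of f. Let g be whichever of (f−μ)₊ and (μ−f)₊ has the larger norm. Its support has at most n/2 elements. Since f ⊥ **1**, we have ‖g‖² ≥ ‖f‖²/2. Also ρ_v(g) ≤ ρ_v(f). Writing ρ_v = ρ_v(g) and $\beta=2\mathcal E(f)$, we get Σρ_v² ≤ β‖g‖².

For 0 ≤ θ < max g², the set S_θ = {v : g_v² > θ} is one of those examined by Alg. 1. Both of its subsets V₁, V₂ have at least |S_θ| elements. A vertex v lies in the overlap C_θ exactly when

$$\min_{u\in F(v)}g_u^2\le\theta<\max_{u\in F(v)}g_u^2.$$

This interval has length at most (g_v+ρ_v)² − (g_v−ρ_v)₊² ≤ 4g_vρ_v + ρ_v². By the Cauchy–Schwarz inequality,

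$$\int|C_\theta|\,d\theta\le(4\sqrt\beta+\beta)\|g\|^2=(4\sqrt\beta+\beta)\int|S_\theta|\,d\theta.$$

Some θ therefore gives φ ≤ min{1, 4√β + β} ≤ 5√β. □

### E. Proof of Lemma 5

**Lemma 5.** If G is the skeleton and φ* ≤ 1/2, then λ₂(G) ≤ Δφ* and σ ≤ φ*.

*Proof.* Take an optimal partitioning with |A| ≤ |B|. Since φ* ≤ 1/2, we have |C| ≤ |A|. Let f be the vector **1**_A − **1**_B minus its mean. Then

$$\|f\|^2=|A|+|B|-\frac{(|B|-|A|)^2}{n}\ge2|A|\ge|V_1|.$$

Along an edge, f changes by 1 if exactly one endpoint lies in C, and by 0 otherwise. The Rayleigh quotient gives λ₂(G) ≤ Δ|C|/|V₁| = Δφ*.

The choice x_v = f_v/‖f‖ and w = **1**_C/‖f‖² is feasible for (3), and its value is at most φ*. □

### F. Proof of Lemma 6

**Lemma 6.** Let d ≥ 1, and let F(v) consist of v and its children. With probability at least 1/24, a Gaussian projection of an optimal solution of (3) is a nonzero f ⊥ **1** with $\mathcal E(f)=O((d+\log\Delta)\sigma)$.

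*Proof.* As in [9], [10], put f_v = ⟨x_v, ξ⟩ for a standard Gaussian vector ξ. Then f ⊥ **1**. Divide the children c of v into two groups.

1) If w_c ≤ w_v, then f_c − f_v is a centered Gaussian with variance at most 2w_v. The largest of at most Δ such squares has expectation O(w_v log(Δ+1)).
2) If w_c > w_v, then (f_c − f_v)² has expectation at most 2w_c. We bound the maximum over this group by the sum.

Each c has at most d parents, so summing over v gives

$$\mathbb E\sum_v\rho_v(f)^2=O((d+\log\Delta)\sigma).$$

We have 𝔼‖f‖² = 1 and 𝔼‖f‖⁴ ≤ 3. By the Paley–Zygmund inequality, ‖f‖² ≥ 1/2 with probability at least 1/12. By Markov's inequality, Σρ_v(f)² exceeds 24 times its mean with probability at most 1/24. Both required bounds thus hold together with probability at least 1/24. □
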